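# REGRESSION WITH NORMAL MEASUREMENT ERRORS AND AN UNKNOWN RELIABILITY RATIO: OPTIMAL EXPONENTS FOR CURVES OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression on a covariate measured with normal error meets two obstacles: the error variance must usually be supplied from outside the sample, and nonparametric rates are logarithmic. We show that both can be removed under the following conditions. The regression function is a ratio of entire functions of order at most $\rho$ and bounded type. The covariate is supported on an unknown bounded interval, where its density is Lipschitz and bounded away from zero. The curve has nonzero slope at one end of that interval. The response may be binary, and no replicates, instruments or validation data are used. The curve, the error variance and the reliability ratio then have minimax rate $n^{-\kappa+o(1)}$, where $\kappa=1/(\rho+\max(\rho,2))$. Under the same conditions, a logistic or probit model whose predictor is a polynomial of exact degree $d$ has exponent $\min\{1/2,2/(\rho+2)\}$, with $\rho=d$ or $\rho=2d$ respectively. In neither case does knowledge of the error variance improve the exponent for the curve. We also give confidence sets that are valid in finite samples and attain these exponents.

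---

*Abbreviated title.* Unknown reliability ratio

*AMS subject classification.* Primary 62G20. Secondary 62G08, 62J12, 41A21.

*Key words and phrases.* Binary response; Confidence band; Errors-in-variables; Minimax rate; Rational approximation; Reliability ratio.

## 1 Introduction

In many epidemiologic studies the outcome is binary, the exposure is recorded once and with error, and the size of the error is itself in doubt. Fan, Truong and Wang (1990) applied deconvolution kernels to such problems in order to avoid a parametric dose–response curve. Their method still needs the reliability ratio as an input, and they suggested repeating the analysis for several values of it. We ask whether the data can supply this number, and how well the curve can then be estimated.

Formally, we observe $n$ independent copies of $(X,Y)$, where

$$X=X^\circ+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2),\qquad m(x)=E(Y\mid X^\circ=x),\tag{1.1}$$

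and $\varepsilon$ is independent of $(X^\circ,Y)$. The curve $m$, the density $g$ of $X^\circ$ and the variance $\sigma^2$ are all unknown. The reliability ratio is $r=1-\sigma^2/\mathrm{var}(X)$.

When $\sigma^2$ is known, Fan and Truong (1993) showed that the optimal rate for a curve with finitely many derivatives is logarithmic. Comte and Taupin (2007) obtained faster rates when both $g$ and $mg$ are super smooth, which excludes even the uniform design. When $\sigma^2$ is unknown, suitable restrictions on $g$ identify it from the law of $X$, again with logarithmic rates; see Butucea and Matias (2005) and Kneip, Simar and Van Keilegom (2015). The latter paper exploits a jump of $g$, as we do. Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022) use the response to identify the model without side information, and the second paper gives logarithmic rates for the associated deconvolution problem. Both require $Y-m(X^\circ)$ to be independent of $X^\circ$, which excludes binary responses.

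For parametric curves and a known error law, Stefanski and Carroll (1987) obtained root-$n$ estimators in linear logistic regression. Tsiatis and Ma (2004) constructed estimating equations for general models; their root-$n$ theory needs these equations to be nondegenerate. Taupin (2001) and Butucea and Taupin (2008) gave upper bounds for general curves with additive regression errors. Linear logistic regression with unknown $\sigma^2$ and a normal covariate is studied by Küchenhoff (1995) and Yang and Wu (2026).

We assume that $g$ is Lipschitz and bounded away from zero on a bounded interval, that it vanishes elsewhere, and that $m$ has nonzero slope at one end of the interval. We prove that the minimax rate for both $m$ and $\sigma^2$ is then a negative power of $n$, up to a factor $n^{o(1)}$, with the following exponents.

| Model for $m$ | Exponent |
|---|---|
| Ratio of entire functions of order at most $\rho$ and bounded type | $1/(\rho+\max(\rho,2))$ |
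| Logistic, predictor of exact degree $d$ | $\min\{1/2,\ 2/(d+2)\}$ |
| Probit, predictor of exact degree $d$ | $1/(d+1)$ |

The information on $\sigma^2$ comes from the response. For the same designs, the $X_i$ alone give no polynomial rate.

Section 2 defines the estimators and gives examples. Section 3 states the rates, and Section 4 treats confidence intervals and diagnostics. Section 5 discusses the limits of the results. All proofs are in Section 6.

## 2 Methods

### 2.1 Moment Estimators

Choose units so that $X^\circ$ lies in $I=[-1,1]$, and write $\|\cdot\|$ for the supremum norm on $I$. Suppose that $\sigma^2\le M$ and $EY^2\le M$ for a known $M\ge1$. For $n\ge16$ put

$$\ell=\frac{\log n}{\log\log n},\qquad K=\lceil2\ell\rceil .$$

Let $Z$ be standard normal. A triple $\vartheta=(m,g,\sigma^2)$ determines the moments

$$\mu_{ij}(\vartheta)=E(Y^iX^j)=\int E(u+\sigma Z)^j\,m(u)^ig(u)\,du,\qquad i=0,1,\quad 0\le j\le K .$$

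The corresponding sample moment $\hat\mu_{ij}$ has variance at most $V_j/n$, where $V_j=M\,E(1+\sqrt M|Z|)^{2j}$. For a family $\mathcal F$ of triples define

$$\mathcal C_n(\mathcal F,\alpha)=\Big\{\vartheta\in\mathcal F:\ |\hat\mu_{ij}-\mu_{ij}(\vartheta)|^2<\frac{2(K+1)V_j}{n\alpha}\ \text{ for all } i,j\Big\}.\tag{2.1}$$

By Chebyshev's inequality, if the true triple is in $\mathcal F$, it belongs to this set with probability at least $1-\alpha$.

The estimator is any member of $\mathcal C_n(\mathcal F,1/\log n)$. To make the choice measurable, fix a sequence in $\mathcal F$ whose moment vectors are dense among those of $\mathcal F$. Take its first member that lies in the set, or a default triple if there is none. We write $\hat m$, $\hat\sigma^2$ and $\hat r$ for the curve, the error variance and the reliability ratio of the chosen triple.

Corrected moments are standard in polynomial errors-in-variables regression (Cheng and Schneeweiss, 1998). Fitting a valid model to noisy moments was used for normal mixtures by Wu and Yang (2020). The work here lies in showing how accurately these moments determine $m$ and $\sigma^2$.

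### 2.2 Examples

**Example 2.1: Curves of Finite Order.** Our nonparametric model consists of ratios $m=N/D$, where $N$ and $D$ are entire functions growing no faster than $\exp(C|z|^\rho)$. It is infinite dimensional. Polynomials qualify for every $\rho>0$, band-limited functions for $\rho=1$, and bounded functions smoothed by a Gaussian kernel for $\rho=2$. Sums and products of such curves are again of this form.

**Example 2.2: Logistic and Probit Models.** Let $q=q_\theta=\theta_0+\theta_1u+\dots+\theta_du^d$, where $d\ge1$ and $\theta$ lies in a compact set $\Theta\subset\{\theta_d\neq0\}$. Let $m_\theta=N/D$, where

$$\begin{aligned}&\text{logistic:}&&f=e^{q},&&N=f,\quad D=1+f,&&\rho=d;\\&\text{probit:}&&f=\Phi(q),&&N=f,\quad D=1,&&\rho=2d.\end{aligned}\tag{2.2}$$

In both cases $f'$ is a constant multiple of $q'e^{p}$, where $p$ is a polynomial of degree $\rho$, namely $p=q$ or $p=-q^2/2$.

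### 2.3 Reliability Ratio

The following heuristic explains why the response reveals $\sigma^2$. Suppose that the variance is undercorrected by a small amount $t$, and let $\varphi_t$ be the $N(0,t)$ density. The apparent curve is

$$\frac{(mg)*\varphi_t}{g*\varphi_t}\approx m+t\Big(m'\frac{g'}{g}+\frac{m''}{2}\Big).$$

At an end of the design, $g'$ has a point mass. The apparent curve therefore has a spike there, of weight proportional to $t$ times the slope of $m$. A curve of finite order can imitate such a spike only when $t$ is very small. Lemmas 1 and 2 make this precise.

## 3 Rates of Convergence

Fix $\rho>0$ and $M\ge1$.

**CONDITIONS**

1. $1/M\le\sigma^2\le M$ and $EY^2\le M$.

2. The density $g$ vanishes outside an unknown interval $[a,b]\subset I$. On $[a,b]$ it satisfies $1/M\le g\le M$ and has Lipschitz constant at most $M$.

3. $m=N/D$ on $I$, where $N$ and $D$ are entire and real on the real line, $D\ge1/M$ on $I$, and
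$$\max(|N(z)|,|D(z)|)\le\exp\{M(1+|z|)^\rho\},\qquad z\in\mathbb C .$$

4. $|m'(a)|+|m'(b)|\ge1/M$.

Let $\mathcal P=\mathcal P(\rho,M)$ be the family of triples satisfying these conditions. A supremum of probabilities over a family also ranges over all laws of $Y$ given $X^\circ$ with mean $m$ and $EY^2\le M$. Put

$$\kappa=\frac1{\rho+\max(\rho,2)} .$$

**Theorem 1.** *For the estimator based on $\mathcal P$ and every $\gamma>0$,*

$$\sup_{\mathcal P}P\big(\|\hat m-m\|+|\hat\sigma^2-\sigma^2|+|\hat r-r|>n^{-\kappa+\gamma}\big)\to0 .$$

The exponent cannot be improved for any of the three targets.

**Theorem 2.** *Let $M\ge8+1/\rho$ and $x\in I$, and let $\tau$ be one of $m(x)$, $\sigma^2$ and $r$. For every $\gamma>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{\mathcal P}P\big(|\hat\tau-\tau|>n^{-\kappa-\gamma}\big)\ge\tfrac12 .\tag{3.1}$$

*This holds with binary responses and $[a,b]=I$. For $\tau=m(x)$ it holds even if $\sigma^2=1$ is known. If Condition 4 is replaced by $m\equiv1/2$, it holds for $\tau=\sigma^2$ with $\kappa$ replaced by $0$.*

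The last assertion shows that Condition 4 cannot be omitted, and that the $X_i$ alone give no polynomial rate.

We turn to the models of Example 2.2. Let $\mathcal Q$ be the family of triples $(m_\theta,g,\sigma^2)$, $\theta\in\Theta$, that satisfy Conditions 1, 2 and 4. With $\rho$ as in (2.2), put

$$\kappa^*=\min\Big\{\frac12,\frac2{\rho+2}\Big\}.$$

**Theorem 3.** (i) *For the estimator based on $\mathcal Q$ and every $\gamma>0$,*

$$\sup_{\mathcal Q}P\big(|\hat\theta-\theta|+|\hat\sigma^2-\sigma^2|+|\hat r-r|>n^{-\kappa^*+\gamma}\big)\to0 .$$

(ii) *Suppose that $M\ge8$ and that $\Theta$ has an interior point $\theta^\circ$ with $|m_{\theta^\circ}'(-1)|+|m_{\theta^\circ}'(1)|>1/M$. Then (3.1) holds for binary responses, with $\mathcal Q$ and $\kappa^*$ in place of $\mathcal P$ and $\kappa$, in each of the following cases:*

- *$\tau$ is a coordinate of $\theta$ or a value $m_\theta(x)$, $x\in I$, even if $\sigma^2=1$ is known;*
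- *$\tau=\sigma^2$, even if $\theta=\theta^\circ$ is known.*

In particular, no estimator is uniformly root-$n$ consistent in cubic logistic or quadratic probit regression.

**Example 2.2 (cont'd).** The binary example of Fan, Truong and Wang (1990) has logit $8(x-0.5)^3$ and a uniform design on $(0,1)$. It satisfies Conditions 1–4 with $\rho=3$ and $M$ large. With normal errors, its curve and reliability ratio can be estimated at the rate $n^{-1/6+o(1)}$ without a parametric model. If the cubic logistic form is assumed, the rate becomes $n^{-2/5+o(1)}$.

## 4 Confidence Intervals

Projecting (2.1) gives a band for $m$ on $I$ and intervals for $\sigma^2$ and $r$. No bias correction or undersmoothing is involved.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and $\gamma>0$. Under Conditions 1–4, the band and the two intervals obtained from $\mathcal C_n(\mathcal P,\alpha)$ have simultaneous coverage at least $1-\alpha$ for every $n\ge16$. For large $n$ their widths are at most $n^{-\kappa+\gamma}$, whatever the sample. The same holds for $\mathcal Q$ with exponent $\kappa^*$.*

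The same sets give a diagnostic for any proposed model $\mathcal F\subset\mathcal P$: reject it when $\mathcal C_n(\mathcal F,\alpha)$ is empty.

**Corollary 2.** *This test has level $\alpha$. For every $\gamma>0$, its power tends to one uniformly over the triples in $\mathcal P$ whose curve is at supremum distance more than $n^{-\kappa+\gamma}$ from all curves of $\mathcal F$.*

For point estimation, $\rho$ need not be known. Carry out the search of Section 2.1 in $\mathcal P(i/n,M)$ for $i=1,2,\dots$, and stop at the first success, using a default if there is none.

**Corollary 3.** *For a given $M$, this estimator satisfies the conclusion of Theorem 1 for every $\rho>0$.*

## 5 Conclusions

For curves of finite order and designs with sharp ends, the reliability ratio can be estimated from the regression data, provided that the curve is not flat at both ends. Not knowing the ratio leaves the optimal exponent for the curve unchanged. A correct parametric model raises the exponent, but not always to $1/2$.

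The results have several limits. They determine exponents only, and the factors $n^{o(1)}$ may matter at practical sample sizes. The constant $M$ is taken as known, and we make no claim about the cost of computing the estimators. Normality of the error is used throughout. Condition 4 excludes the continuous example $x^3(1-x)^3$ on $(0,1)$ of Fan, Truong and Wang. Some restriction on the design is unavoidable, since $\sigma^2$ is not identified in the linear probit model with a normal covariate. We have not found the weakest such restriction.

## 6 Appendix—proofs

### 6.1 Preliminaries

The constants $C,c>0$ may change from line to line. They depend only on fixed quantities such as $\rho$, $M$, $\Theta$ and $\gamma$, and all $o(1)$ terms are uniform over the family considered. For fixed $x>0$ and $k=x\ell+O(1)$,

$$C^\ell=n^{o(1)},\qquad \ell^k=n^{x+o(1)},\qquad k^k=n^{x+o(1)}.\tag{6.1}$$

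For a power series $F=\sum F_iz^i$, let $[F]_j=\sum_{i\le j}F_iz^i$ and $|F|_s=\sum|F_i|s^i$. This norm is submultiplicative, and $|F|_2$ bounds $\|F\|+\|F'\|+\|F''\|$ up to a constant. If $|F(z)|\le\beta\exp\{C(1+|z|)^\rho\}$, Cauchy's inequalities give

$$|F|_s\le\beta e^{Cs^\rho}\quad(s\ge1),\qquad |F-[F]_j|_2\le\beta C^jj^{-j/\rho}\quad(j\ge2^\rho).\tag{6.2}$$

The second bound follows from the first with $s=j^{1/\rho}$.

We use some classical facts of approximation theory (DeVore and Lorentz, 1993). Let $[a,b]\subset I$ have length bounded below.

- For a polynomial $P$ of degree at most $k$, where $k\ge1$,
$$\max_{[a,b]}|P|\le Ck\|P\|_{L^2[a,b]},\qquad |P|_2\le C^k\max_{[a,b]}|P|.\tag{6.3}$$
- Polynomials of degree $k$ approximate a Lipschitz function uniformly within $C/k$ (Jackson). They approximate a function that is bounded and analytic in a complex neighborhood of the interval within $Ce^{-ck}$ (Bernstein).
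- The Legendre polynomials satisfy $\|L_i\|=1$, $\|L_i'\|\le i^2$, $L_i(\pm1)=(\pm1)^i$ and $\int_IL_i^2=2/(2i+1)$.

For real $t$, define on polynomials $S_tP=\sum_i(t/2)^iP^{(2i)}/i!$. Then $S_tS_{t'}=S_{t+t'}$, and $S_tP(u)=EP(u+\sqrt tZ)$ for $t\ge0$. If $\deg P\le k$, then $|P''|_s\le(k/s)^2|P|_s$. Hence $|S_tP|_s\le e^{|t|k^2/s^2}|P|_s$, and for $|t|k^2\le1$,

$$|S_tP-P|_1\le|t|k^2|P|_1,\qquad |S_tP-P-\tfrac t2P''|_1\le t^2k^4|P|_1.\tag{6.4}$$

Put $\eta=n^{-1/2}\log^2n$. Call two triples $\vartheta$ and $\tilde\vartheta$ *close* if $|\mu_{ij}(\vartheta)-\mu_{ij}(\tilde\vartheta)|\le\eta V_j^{1/2}$ for $i=0,1$ and $j\le K$. For large $n$, any two triples satisfying the inequalities of (2.1) with $\alpha\ge1/\log n$ are close. For a close pair write

$$t=\tilde\sigma^2-\sigma^2,\qquad H=D\tilde N-N\tilde D,\qquad\text{so that}\quad \tilde m-m=H/(D\tilde D).$$

Let $\|(A,B)\|_*=|A|_{\sqrt\ell}+|B|_{\sqrt\ell}$. Note that $V_j^{1/2}\le C^{j+1}\ell^{j/2}$ for $j\le K$. Compare the expectations of $Y(S_{-\sigma^2}B)(X)-(S_{-\sigma^2}A)(X)$ under the two triples. For polynomials $A,B$ of degree at most $k$, where $1\le k\le K$, this gives

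$$\Big|\int(\tilde mS_tB-S_tA)\tilde g-\int(mB-A)g\Big|\le C^k\eta\,\|(A,B)\|_* .\tag{6.5}$$

We shall choose $A/B$ near $m$, so that the second integral is small whatever $g$ is. Multiplying the curve by a weight that makes it easier to deconvolve is an idea of Butucea and Taupin (2008).

### 6.2 Two Lemmas

For an integer $j$ let $J=j+\lceil j^{3/4}\rceil+2$. The first lemma separates a polynomial from point masses at the ends of an interval.

**Lemma 1.** *Let $[a,b]\subset I$ have length at least $1/C_0$. On it, let $1/C_0\le\omega\le C_0$, let $\omega$ have Lipschitz constant at most $C_0$, and let $|\psi|\le C_0$. Let $1/C_0\le|c_a|+|c_b|\le C_0$. There are $j_0$ and $C$, depending only on $C_0$, with the following property. If $j\ge j_0$, $Q$ is a real polynomial of degree at most $j$, $t$ is real, and*

$$\Big|\int_a^bPQ\omega+t\Big\{c_aP(a)+c_bP(b)+\int_a^bP\psi\Big\}\Big|\le\beta\max_{[a,b]}|P|$$

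*for all real $P$ of degree at most $J$, then $|t|+|Q|_2\le C^j\beta$.*

*Proof.* Taking $P=Q$ and using (6.3) gives $\|Q\|_{L^2}\le Cj(\beta+|t|)$.

Next take $P=L_J\pm L_{J-1}$, moved affinely to $[a,b]$. Choose the sign so that $|P|=2$ at the end with the larger of $|c_a|,|c_b|$. Then $P=0$ at the other end, $\max|P|=2$ and $\|P\|_{L^2}\le Cj^{-1/2}$. Let $\omega_1$ be a Jackson approximation of $\omega$ of degree $\lceil j^{3/4}\rceil$. Since $P$ is orthogonal to $Q\omega_1$,

$$\Big|\int PQ\omega\Big|\le\|P\|_{L^2}\|Q\|_{L^2}\max|\omega-\omega_1|\le Cj^{-1/4}(\beta+|t|).$$

Also $|\int P\psi|\le Cj^{-1/2}$. Therefore $|t|/C_0\le2\beta+Cj^{-1/4}(\beta+|t|)$, and $|t|\le C\beta$ for large $j$. The bound on $Q$ follows from (6.3). ∎

**Lemma 2.** *Given $C_0$, there are $C_1>1$ and $j_0$ with the following property. Let $\vartheta,\tilde\vartheta\in\mathcal P$ be close, and let $j_0\le j\le k$ and $k+J\le K$. Let $A_0,B_0$ be real polynomials of degree at most $k$, with $|A_0|_2+|B_0|_2\le C_0$ and $B_0\ge1/C_0$ on $I$. If $|t|\le C_1^{-k}$, then*

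$$|t|+|H|_2\le C_1^j\big(|B_0N-A_0D|_2+|H-[H]_j|_2\big)+C_1^k\eta\,\ell^{J/2}\|(A_0,B_0)\|_* .$$

*Proof.* Let $\delta$ be the sum in parentheses, and let $[a,b]$ be the support of $\tilde g$. We may assume $J\le2j$. Take $P$ of degree at most $J$ with $\max_{[a,b]}|P|=1$. By (6.3), $|P|_2\le C^j$ and $|P|_{\sqrt\ell}\le C^j\ell^{J/2}$.

Put $A=PA_0$ and $B=PB_0$. Then $mB-A=P(B_0N-A_0D)/D$ is bounded by $C^j\delta$ on $I$. The function

$$F=\tilde mB-A=\frac{P(B_0N-A_0D)}{D}+\frac{PB_0H}{D\tilde D}$$

satisfies $\|F''\|\le C^j(\delta+|H|_2)$, and $\tilde mB''-A''=F''-2\tilde m'B'-\tilde m''B$. If $C_1$ is large, (6.4) applies and gives

$$\int(\tilde mS_tB-S_tA)\tilde g=\int P[H]_j\,\omega-t\int\big(\tilde m'B'+\tfrac12\tilde m''B\big)\tilde g+O\big(C^j\{\delta+k^4|t|(|t|+|H|_2)\}\big),$$

where $\omega=\tilde gB_0/(D\tilde D)$. After an integration by parts, the two integrals on the right have the form in Lemma 1, with $Q=[H]_j$ and

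$$c_a=(\tilde m'B_0\tilde g)(a),\qquad c_b=-(\tilde m'B_0\tilde g)(b),\qquad\psi=B_0\big(\tilde m'\tilde g'+\tfrac12\tilde m''\tilde g\big).$$

Conditions 2–4 give the required bounds on $\omega$, $\psi$, $c_a$ and $c_b$. By (6.5) and Lemma 1,

$$|t|+|H|_2\le C^j\{\delta+k^4|t|(|t|+|H|_2)\}+C^k\eta\,\ell^{J/2}\|(A_0,B_0)\|_* .$$

For large $C_1$ we have $C^jk^4|t|\le1/2$, so the quadratic term can be moved to the left. ∎

### 6.3 Proof of Theorem 1

With probability at least $1-1/\log n$, the fitted and true triples are close. It therefore suffices to show that all close pairs in $\mathcal P$ satisfy

$$|t|+|H|_2\le n^{-\kappa+o(1)}.\tag{6.6}$$

Indeed, $\|\tilde m-m\|\le M^2|H|_2$. The two values of $\mathrm{var}(X)$ are at least $1/M$ and differ by at most $C\eta$, so $|\tilde r-r|\le C(|t|+\eta)$.

First, $t\to0$ uniformly. By symmetry suppose that $t\ge0$. Apply (6.5) with $B=0$ and $A=-u^{2i}$, where $i$ is fixed. Since $S_tu^{2i}\ge t^i(2i-1)!!$ and $\int u^{2i}g\le1$, we obtain $t^i(2i-1)!!\le2$ for large $n$. As $i$ is arbitrary, the claim follows.

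Now let $j_0\le j\le j_n=\lfloor\rho\kappa\ell\rfloor$. Since $\rho\kappa\le1/2$, we have $j+J\le K$. Apply Lemma 2 with $k=j$, $A_0=[N]_j$ and $B_0=[D]_j$. By (6.2), these polynomials satisfy its hypotheses when $j_0$ is large, and

$$|B_0N-A_0D|_2+|H-[H]_j|_2\le C^jj^{-j/\rho}.$$

The first bound in (6.2), with $s=\ell^{1/\rho}$, gives $\|(A_0,B_0)\|_*\le C^\ell\ell^{\,j(1/2-1/\rho)_+}$. The definition of $\kappa$ gives

$$-\tfrac12+\rho\kappa\big\{\tfrac12+(\tfrac12-\tfrac1\rho)_+\big\}=-\kappa .$$

By (6.1) we conclude, uniformly in $j_0\le j\le j_n$, that

$$|t|\le C_1^{-j}\quad\Longrightarrow\quad|t|+|H|_2\le C^jj^{-j/\rho}+n^{-\kappa+o(1)}.\tag{6.7}$$

Enlarge $j_0$ so that the first term on the right is at most $C_1^{-j-1}/2$ for all $j\ge j_0$. For large $n$ the second term obeys the same bound for all $j\le j_n$. Thus the hypothesis of (6.7) at $j$ implies the hypothesis at $j+1$. It holds at $j_0$ because $t\to0$. By induction we reach $j=j_n$, where the conclusion is (6.6). ∎

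### 6.4 Proof of Theorem 2

The next lemma is a form of the duality between approximation and moment matching used by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Let $g_0=1/2$ on $I$, and define

$$\|(A,B)\|_m=\|mB-A\|+n^{-1/2}\|(A,B)\|_*,$$

$$T(A,B)=\int(\tilde mS_tB-S_tA)g_0-\int(mB-A)g_0 .$$

**Lemma 3.** *Fix $\gamma\in(0,1)$, and let $m$, $\tilde m$ and $t$ depend on $n$. Suppose that $m$ satisfies Condition 3 and $c\le m\le1-c$ on $I$, with fixed constants. Suppose also that $0\le\tilde m\le1$, that $0\le t\le n^{-\gamma}$, and that*

$$|T(A,B)|\le n^{-\gamma}\|(A,B)\|_m\tag{6.8}$$

*for all real $A,B$ of degree at most $K$. Then there is a polynomial $h$, with $\int_Ih=0$ and $\|h\|+\|h'\|\to0$, such that the following holds. For binary responses, the laws of the sample under $(m,g_0+h,1)$ and $(\tilde m,g_0,1+t)$ have total variation distance tending to zero, and their values of $\mathrm{var}(X)$ differ by $o(n^{-1/2})$.*

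*Proof.* By the Hahn–Banach and Riesz theorems,

$$T(A,B)=\int(mB-A)\,d\xi+T_1(A,B),$$

where $\xi$ is a signed measure on $I$ of total variation at most $n^{-\gamma}$, and $|T_1(A,B)|\le n^{-1/2-\gamma}\|(A,B)\|_*$. Since $T(1,0)=0$, we have $|\xi(I)|\le n^{-1/2-\gamma}$.

Let $K_1=\lceil\log^2n\rceil$ and

$$h=\sum_{i=1}^{K_1}(i+\tfrac12)L_i\int L_i\,d\xi .$$

Then $\int_I h=0$ and $\|h\|+\|h'\|\le CK_1^4n^{-\gamma}$. The function $h+\xi(I)/2$ has the same moments as $\xi$ up to order $K_1$. By Bernstein's theorem, each $u^jm(u)$ with $j\le K$ is within $n^{-2}$ of a polynomial of degree $K_1$. Hence the signed measures

$$\pi_i=(\tilde m^ig_0)*N(0,t)-m^i(g_0+h),\qquad i=0,1,$$

satisfy $|\int u^jd\pi_i|\le Cn^{-1/2-\gamma}\ell^{j/2}$ for $j\le K$. This proves the assertion on $\mathrm{var}(X)$. For $j>K$ we use the crude bound $|\int u^jd\pi_i|\le2^{j+1}\{1+(tj)^{j/2}\}$.

Let $\varphi$ be the standard normal density. Under the first triple, the density of $(X,Y)$ is at least $c\varphi(x)$. Moreover,

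$$\int\frac{(\pi_i*\varphi)^2}{\varphi}=\iint e^{uu'}\,d\pi_i(u)\,d\pi_i(u')=\sum_j\frac1{j!}\Big(\int u^jd\pi_i\Big)^2 .$$

The chi-square divergence for one observation is therefore at most

$$Cn^{-1-2\gamma}e^\ell+C\sum_{j>K}\{4^j/j!+(4et)^j\}=o(1/n).$$

The assertion on total variation follows. ∎

By the usual two-point argument, it now suffices to find pairs that satisfy (6.8) and have well separated targets. Let $\gamma$ be small, and put

$$k=\lceil\rho\kappa\ell\rceil,\qquad\delta=n^{-\kappa-3\gamma},\qquad m(u)=\tfrac12+\tfrac u8+n^{-\kappa-\gamma}u^k .$$

A polynomial $\Delta$ of degree at most $k+1$ satisfies

$$|\Delta(z)|\le|\Delta|_1(1+|z|)^{k+1}\le|\Delta|_1\,n^{\kappa+o(1)}\exp\{(1+|z|)^\rho\}.$$

Also $|\frac12+\frac z8|\le\frac12\exp\{(1+|z|)^\rho/\rho\}$. So for large $n$, the curve $m$ satisfies Conditions 3 and 4 with $D=1$ and $[a,b]=I$, and takes values in $[1/4,3/4]$. The same is true of $m+\Delta$ whenever $|\Delta|_1\le n^{-\kappa-\gamma}$. The designs in Lemma 3 satisfy Condition 2.

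We claim that, for $A,B$ of degree at most $K$,

$$\|(A,B)\|_m\le1\quad\Longrightarrow\quad|B-[B]_{k-1}|_1\le n^{\kappa+\gamma+o(1)}.\tag{6.9}$$

If $\rho\le2$, the norm in question is at most $n^{1/2}\ell^{-k/2}=n^{\kappa+o(1)}$. If $\rho>2$, then $k=\lceil\ell/2\rceil$, so all coefficients of $A$ and $B$ with index at least $2k-1$ are bounded by $n^{o(1)}$. By (6.3), so are all coefficients of the polynomial $R=mB-A$. For $j\ge k$,

$$R_{j+k}=n^{-\kappa-\gamma}B_j+\tfrac12B_{j+k}+\tfrac18B_{j+k-1}-A_{j+k},$$

and (6.9) follows.

*The curve.* Running the Legendre recurrence backward to $L_0=1$ shows that one of $L_k,L_{k+1}$, say $L$, has $|L(x)|\ge5^{-k}$. Take $t=0$ and $\tilde m=m+\delta L$. Then $T(A,B)=\delta\int(B-[B]_{k-1})Lg_0$, so (6.9) gives (6.8). The two values of $m(x)$ differ by $n^{-\kappa-3\gamma+o(1)}$.

*The variance and the reliability ratio.* Take $t=\delta$ and $\tilde m=m+\Delta$. Here $\Delta$ is the polynomial of degree less than $k$ defined by

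$$\int P\Delta\,g_0=\int\{S_t(mS_{-t}P)-mP\}\,g_0\qquad\text{for all }P\text{ of degree less than }k .$$

Taking $P=\Delta$ and using (6.3) and (6.4) gives $|\Delta|_1\le\delta n^{o(1)}$. With $R=mB-A$,

$$T(A,B)=\int\{\tilde mS_tB-S_t(mB)\}g_0+\int(S_tR-R)g_0 .$$

The first integral is linear in $B$ and bounded by $\delta n^{o(1)}|B|_1$. It vanishes when $\deg B<k$, as is seen by taking $P=S_tB$. The second integral is bounded by $\delta n^{o(1)}\|R\|$. So (6.9) again gives (6.8). The error variances differ by $\delta$. Since $\kappa+3\gamma<1/2$ for small $\gamma$, the reliability ratios differ by at least $c\delta$.

*A constant curve.* If $m=\tilde m=1/2$, only the second integral remains, and (6.8) holds with $t=n^{-2\gamma}$.

Since $\gamma$ is arbitrarily small, Theorem 2 follows. ∎

### 6.5 Rational Approximation of Logistic and Probit Curves

Let $f$, $q$ and $p$ be as in Example 2.2. Two polynomials of degree $k$ have enough coefficients to cancel about $2k$ Taylor coefficients of $Bf-A$. The next lemma shows that they cannot do much better, even approximately. The Wronskian in its proof is of the kind used by Osgood (1985) and Steinmetz (1986) for analogues of Roth's theorem. We need a quantitative version on discs of radius $k^{1/\rho}$.

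**Lemma 4.** *Fix $\gamma\in(0,1)$. Let $k$ be large, $s=k^{1/\rho}$ and $\nu=\lceil(2+\gamma)k\rceil$. For all $\theta\in\Theta$ and all polynomials $A,B$ of degree at most $k$,*

$$|A|_s+|B|_s\le C^k\,\big|[Bf-A]_\nu\big|_s .$$

*Proof.* Normalize so that $|A|_s+|B|_s=1$, and put $R=Bf-A$. Suppose that $|[R]_\nu|_s\le\lambda_1^\nu$. We show that this is impossible for large $k$ if $\lambda_1<1/2$ is a small enough constant. The constants $C$ below do not depend on $\lambda_1$.

By (6.2), $|f|_s\le C^k$. Hence $|R|_{\lambda s}\le C^k\lambda^\nu$ for $\lambda_1\le\lambda\le1$. By Cauchy's inequalities, on $|z|\le\lambda s/2$ any fixed number of derivatives of $R$ are bounded by $C^k\lambda^\nu$, and those of $A$, $B$ and $f$ by $C^k$.

*Step 1. The polynomial $W=A'B-AB'$ is not small.* From $A=[Bf]_k-[R]_k$ we get $|B|_s\ge C^{-k}$. Hence $|B(z_1)|\ge C^{-k}\lambda^k$ at some point with $|z_1|=\lambda s/2$. For large $k$ we also have $|f'(z_1)|\ge C^{-k}$. Since $W=B^2f'+RB'-R'B$,

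$$|W(z_1)|\ge C^{-k}\lambda^{2k}-C^k\lambda^{(2+\gamma)k}.$$

Fix a small $\lambda=\lambda_0$, and require $\lambda_1\le\lambda_0$. Then $|W(z_1)|\ge C^{-k}$.

*Step 2. A larger Wronskian is small near the origin.* Fix an integer $w\ge4/\gamma$, and let $\Omega$ be the Wronskian of

$$B,\ Bf,\ \dots,\ Bf^w,\ A,\ Af,\ \dots,\ Af^w .$$

It is unchanged when a constant is subtracted from $f$. To evaluate it at $z$, subtract $f(z)$. This expresses $\Omega(z)$ as a form of degree $w(w+1)$ in $f'(z),f''(z),\dots$, and each of these derivatives is a polynomial times $e^{p}$. Therefore $\Pi=e^{-w(w+1)p}\,\Omega$ is a polynomial of degree at most $(2w+2)k+C$.

Subtracting the column of $Bf^{i+1}$ from that of $Af^i$, for $i<w$, produces the $w$ columns of $-Rf^i$. Thus

$$|\Pi(z)|\le C^k\lambda_1^{w\nu}\qquad\text{for }|z|\le\lambda_1s/2.\tag{6.10}$$

*Step 3. It is not small at a distant point.* Put $v=A/B$, so that $v'=W/B^2$. Then $\Omega$ is $B^{2w+2}$ times the Wronskian of the functions $f^i$ and $vf^i$, $0\le i\le w$. This Wronskian is unchanged when constants are subtracted from $f$ and $v$, so it is a universal polynomial in their derivatives of positive order. It has degree $w(w+1)$ in those of $f$ and degree $w+1$ in those of $v$. Each term contains $(w+1)(2w+1)$ differentiations in all. Consequently

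$$\Omega=W^{w+1}(f')^{w(w+1)}\,\Psi\Big(\frac{f''}{f'},\frac{f'''}{f'},\dots;\ \frac{v''}{v'},\frac{v'''}{v'},\dots\Big).\tag{6.11}$$

The polynomial $\Psi$ depends only on $w$. It is homogeneous of weight $w(w+1)$ when the $i$th argument in each list has weight $i$. Taking $f=e^z$ and $v=z$ shows that $\Psi(1,1,\dots;0,0,\dots)\ne0$, because the functions $e^{jz},ze^{jz}$, $0\le j\le w$, form a fundamental system of a linear differential equation.

Let $\Sigma(z)=\sum|z-\zeta|^{-1}$, summed over the zeros $\zeta$ of $WB^2$ with multiplicity. There are at most $4k$ of them. For $\Lambda\ge1$, the area mean of each term over the annulus $\Lambda s\le|z|\le2\Lambda s$ is at most $2/(\Lambda s)$. So $\Sigma(z_0)\le8k/(\Lambda s)$ at some point $z_0$ of this annulus. Factoring $W$ and $v'$ into linear factors gives

$$|W(z_1)|\le|W(z_0)|\,e^{|z_1-z_0|\Sigma(z_0)}\le e^{24k}|W(z_0)|,\qquad\Big|\frac{v^{(i+1)}}{v'}(z_0)\Big|\le i!\,\Sigma(z_0)^i .$$

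On the other hand, $|p'(z_0)|\ge c(\Lambda s)^{\rho-1}=c\Lambda^\rho k/(\Lambda s)$, with $c$ independent of $\Lambda$. Also $(f^{(i+1)}/f')(z_0)=p'(z_0)^i(1+o(1))$ as $k\to\infty$.

Divide the $i$th argument of each list in (6.11) by $p'(z_0)^i$. If $\Lambda$ is a large constant, the arguments then lie near $(1,1,\dots;0,0,\dots)$. By homogeneity, the factor $\Psi$ in (6.11) has modulus at least $c|p'(z_0)|^{w(w+1)}\ge c$ at $z_0$. Since $|q'(z_0)|\ge c$, Step 1 yields $|\Pi(z_0)|\ge C^{-k}$.

*Step 4.* We have $w\nu\ge(2w+4)k$. So (6.10) and the bound on the degree of $\Pi$ give, for large $k$,

$$|\Pi(z_0)|\le C^k\lambda_1^{w\nu}(4\Lambda/\lambda_1)^{(2w+2)k+C}\le C^k\lambda_1^k .$$

For small $\lambda_1$ this contradicts Step 3. ∎

By transposition, Lemma 4 also produces good approximations whose denominators are nearly constant.

**Lemma 5.** *Fix $\gamma\in(0,1/4)$. Let $k$ be large and $s=k^{1/\rho}$. For each $\theta\in\Theta$ there are real polynomials $A,B$ of degree at most $k$ such that*

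$$|A|_s+|B|_s\le C^k,\qquad|Bf-A|_2\le C^ks^{-2(1-\gamma)k},\qquad|B-1|_2\le C^ks^{-\gamma k}.$$

*Proof.* Let $k_0=\lfloor\gamma k\rfloor$, $k_1=k-2k_0$ and $\bar f_i=f_is^i$. We seek

$$B=1+\sum_{j=0}^{k-k_0}y_j(z/s)^{k_0+j}$$

such that the coefficients of $Bf$ with indices $k+1,\dots,k+1+k_1$ vanish. This is the system

$$\sum_{j=0}^{k-k_0}G_{ij}y_j=-\bar f_{k+1+i},\qquad G_{ij}=\bar f_{k+1-k_0+i-j},\qquad0\le i\le k_1 .$$

For a vector $(x_0,\dots,x_{k_1})$, put $B^*=\sum_ix_i(z/s)^{k_1-i}$ and $A^*=[B^*f]_{k_1}$. The entries of $G^\top x$ are the coefficients of $(z/s)^i$ in $B^*f-A^*$ for $k_1<i\le2k_1+k_0+1$, and the lower coefficients vanish. Moreover $2k_1+k_0+1\ge\lceil(2+\gamma)k_1\rceil$.

Apply Lemma 4 with $k_1$ in place of $k$. Changing the radius from $k_1^{1/\rho}$ to $s$ costs only a factor $C^k$. We obtain $|G^\top x|\ge C^{-k}|x|$ in Euclidean norm. Hence the system has a solution with $|y|\le C^k|f|_s\le C^k$.

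Set $A=[Bf]_k$. The first bound follows, and $|Bf-A|_s\le C^k$. The other two bounds hold because $Bf-A$ and $B-1$ vanish at the origin to orders at least $2k-2k_0$ and $k_0$. ∎

### 6.6 Proof of Theorem 3

(i) We have $\mathcal Q\subset\mathcal P(\rho,M')$ for some $M'\ge M$. Consider a close pair in $\mathcal Q$. For both links, $H=f_{\tilde\theta}-f_\theta$. The mean value theorem gives

$$|H(z)|\le C|\tilde\theta-\theta|\exp\{C(1+|z|)^\rho\},\qquad|\tilde\theta-\theta|\le C\|q_{\tilde\theta}-q_\theta\|\le C|H|_2 .$$

By (6.2), $|H-[H]_j|_2\le C^jj^{-j/\rho}|H|_2$.

Take $A,B$ from Lemma 5 with $k=\lfloor\rho\kappa^*\ell/2\rfloor\le\ell$. Put $A_0=A$, and put $B_0=A+B$ for the logistic link and $B_0=B$ for the probit link. Then $B_0N-A_0D=Bf-A$ and $|A_0-N|_2+|B_0-D|_2\to0$. By (6.1),

$$|B_0N-A_0D|_2\le n^{-(1-\gamma)\kappa^*+o(1)},\qquad\|(A_0,B_0)\|_*\le C^k\max(1,\sqrt\ell/s)^k=n^{1/2-\kappa^*+o(1)}.$$

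By (6.6), $|t|\le C_1^{-k}$ for large $n$, so Lemma 2 applies. Use it with a fixed $j$ so large that $C_1^j|H-[H]_j|_2\le|H|_2/2$. Since $\gamma$ is arbitrary, every close pair in $\mathcal Q$ satisfies

$$|t|+|\tilde\theta-\theta|\le n^{-\kappa^*+o(1)}.\tag{6.12}$$

Part (i) now follows as in Section 6.3.

(ii) Let $m=m_{\theta^\circ}$ and let $\gamma$ be small. We claim that, for large $n$ and $A,B$ of degree at most $K$,

$$\|(A,B)\|_m\le1\quad\Longrightarrow\quad|A|_1+|B|_1\le n^{\kappa^*+\gamma}.\tag{6.13}$$

For $\rho\le2$ this is immediate, since $\kappa^*=1/2$. Let $\rho>2$, and put $k=\lceil\rho\ell/(\rho+2)\rceil$, with $s$ and $\nu$ as in Lemma 4. Let $\bar B=B-A$ for the logistic link and $\bar B=B$ for the probit link. Then $R=\bar Bf-A=D(mB-A)$ satisfies $\|R\|\le C$. Put $\Gamma=|A|_s+|\bar B|_s$.

The terms of $A$ and $\bar B$ of degree above $k$ contribute at most $Cn^{1/2}(s/\sqrt\ell)^k=n^{\kappa^*+o(1)}$ to $\Gamma$. Lemma 4, applied to $[A]_k$ and $[\bar B]_k$, therefore gives

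$$\Gamma\le C^k|[R]_\nu|_s+n^{\kappa^*+o(1)}.$$

By (6.3) and the bound $|R|_s\le C^k\Gamma$,

$$|[R]_\nu|_s\le s^\nu|[R]_{\nu+k}|_1\le C^ks^\nu\big(\|R\|+s^{-\nu-k}|R|_s\big)\le C^k(s^\nu+s^{-k}\Gamma).$$

Now $C^ks^{-k}\to0$ and $s^\nu=n^{\kappa^*(1+\gamma/2)+o(1)}$. Hence $\Gamma\le n^{\kappa^*(1+\gamma/2)+o(1)}$, which proves (6.13).

Put $\delta=n^{-\kappa^*-3\gamma}$. Either take $t=0$ and obtain $\tilde m$ by moving one coordinate of $\theta^\circ$ by $\delta$, or take $t=\delta$ and $\tilde m=m$. In both cases (6.4) gives $|T(A,B)|\le C\delta K^2(|A|_1+|B|_1)$. So (6.13) implies (6.8), and Lemma 3 applies. For large $n$ both triples lie in $\mathcal Q$. Moving $\theta_0$ changes every $m_\theta(x)$, $x\in I$, by at least $c\delta$. The two-point argument completes the proof. ∎

### 6.7 Proofs of the Corollaries

The coverage in Corollary 1 was noted after (2.1). For large $n$, any two members of the confidence set are close, so the widths are bounded by (6.6) and (6.12).

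The level in Corollary 2 follows from the same coverage statement. With probability at least $1-1/\log n$, the true triple satisfies the inequalities of (2.1) at level $1/\log n$. On this event it is close to every member of $\mathcal C_n(\mathcal F,\alpha)$ for large $n$. Under the stated alternatives, (6.6) then forces this set to be empty.

For Corollary 3, note that $\mathcal P(\rho,M)$ increases with $\rho$. On the same event, the search stops at an order not exceeding $\rho+1/n$. For any fixed $\rho'>\rho$ and large $n$, the fitted and true triples are therefore close members of $\mathcal P(\rho',M)$. Apply (6.6) with $\rho'$, and use the continuity of $\kappa$ in $\rho$. ∎
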